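# Which Classes Can Be Learned with Few Queries under Noise? A Spectral Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold statistical queries (TSQs) let an active learner ask whether a weighted count of the hidden labels exceeds a threshold. Kontonis, Ma and Tzamos showed that noisy halfspaces can be learned with a number of TSQs polylogarithmic in $1/\epsilon$. We characterize the power of these queries for every hypothesis class, at every fixed noise rate $\eta\in(0,1/2)$. For VC dimension $d$, the characterization is tight up to factors of $\tilde O(d)$ in the number of queries and in the pool size, and a constant factor in the accuracy. Our algorithm is not computationally efficient.

Under random classification noise, the query complexity is determined by the *eigenvalues* of covariance matrices of priors over the class. The lower bound follows from a new inequality for adaptive linear queries to a fixed noisy bit string. As an application, CNF formulas in $s$ variables require $\tilde\Omega(1/\epsilon)$ TSQs on uniformly random pools of size between $8/\epsilon$ and $s^{\Omega(\log s)}$.

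Under Massart noise, we consider approximating the target, a stronger goal than error $\eta+\epsilon$. Here the query complexity is determined by the *diagonals* of the same matrices. Consequently, up to the same factors, TSQs are no better than label queries for any class.

## 1 Introduction

An active learner holds a pool of unlabeled examples and tries to infer their labels by asking few questions. If each question concerns a single label, the possible savings are well understood. Parameters such as the splitting index and the extended teaching dimension say when few labels suffice [6, 9, 11]. Often they do not: halfplanes can require $\Omega(1/\epsilon)$ labels for accuracy $\epsilon$.

**Enriched Queries and Noise** Without noise, questions about groups of examples remove this obstacle. Any class of VC dimension $d$ can be learned on $n$ examples with $O(d\log n)$ questions of the form "does this region contain a given label?" [13]. Such questions lose their advantage once labels are flipped at random [2]. Kontonis, Ma and Tzamos [12] therefore proposed a more robust query. We write labels as bits and collect them in a vector $y\in\{0,1\}^n$.

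**Definition 1.1 (Threshold Statistical Queries [12]).** *A TSQ specifies $w\in\mathbb R^n$ and $t\in\mathbb R$, and is told whether $\langle w,y\rangle\ge t$.*

They proved that $\mathrm{poly}(d,\log(1/\epsilon))$ TSQs learn halfspaces to error $\eta+\epsilon$ under random or Massart noise of rate $\eta$. They also proved that $\tilde\Omega(1/\epsilon)$ TSQs are needed under adversarial noise. Their algorithm depends on the geometry of halfspaces, and their lower bound depends on the adversary. Neither explains what the queries can do in general.

*For which classes and pools do TSQs save queries under noise, and how many do they save?*

### 1.1 Learning Model and Our Contribution

A pool $S$ is a list of $n\ge2$ examples, and repeated points count as separate examples. For a class $\mathcal H$ of VC dimension $d\ge1$, let $\mathcal H_S\subseteq\{0,1\}^n$ be its labelings of $S$. We write $\mathrm{dist}$ for normalized Hamming distance and assume $\epsilon n\ge1$.

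The noise rate $\eta\in(0,1/2)$ is fixed and known, and $\rho=1-2\eta$. The constants $c,C$ and those in asymptotic notation depend only on $\eta$. A tilde hides factors polylogarithmic in the pool size.

**Definition 1.2 (Learning under Persistent Noise).** *The labels $y$ are generated once, by flipping each coordinate $i$ of a target $h^*\in\mathcal H_S$ independently with probability $\eta_i$.*

- ***Random classification noise (RCN):*** *every $\eta_i$ equals $\eta$.*
- ***Massart noise:*** *the $\eta_i\le\eta$ are arbitrary and unknown.*

*The learner must output $g\in\{0,1\}^n$ with $\mathrm{dist}(g,h^*)\le\epsilon$, with probability at least $2/3$. Let $Q_{\rm RCN}(S,\epsilon)$ and $Q_{\rm Mas}(S,\epsilon)$ be the least numbers of TSQs that suffice. Let $L_{\rm Mas}(S,\epsilon)$ be the least number of label queries that suffice under Massart noise.*

On large pools, this goal amounts to excess error $\Theta(\epsilon)$ over the target (Appendix C.3). Under RCN, that is the benchmark of [12]. Under Massart noise, it is stronger than their benchmark $\eta+\epsilon$.

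Call a prior $\mu$ on $\mathcal H_S$ *$\epsilon$-spread* if $\mu\{h:\mathrm{dist}(h,g)\le\epsilon\}\le1/2$ for every $g\in\{0,1\}^n$. Let $\Sigma_\mu$ be the $n\times n$ covariance matrix of $h\sim\mu$. Fix a small constant $\tau=\tau(\eta)\le1/100$, chosen in Section 3.1.

**Definition 1.3 (Spectral and Diagonal Dimension).** *The spectral dimension $\mathrm{sdim}(S,\epsilon)$ is the least $k\ge1$ such that, for every $\epsilon$-spread $\mu$, the $k$ largest eigenvalues of $\Sigma_\mu$ sum to at least $\tau$. The diagonal dimension $\mathrm{ddim}(S,\epsilon)$ is defined in the same way, using the $k$ largest diagonal entries.*

A spread prior has expected distance at least $\epsilon/2$ from its majority labeling, so $\operatorname{tr}\Sigma_\mu\ge\epsilon n/4$. Hence $\mathrm{sdim}\le\mathrm{ddim}\le\lceil1/\epsilon\rceil$.

Our main result is that the spectral dimension governs learning under RCN. Let $S^T$ be the pool consisting of $T$ copies of $S$, each with its own noise.

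**Theorem 1.4.** *For every class $\mathcal H$, pool $S$ and accuracy $\epsilon$, let $k=\mathrm{sdim}(S,\epsilon)$. For some $T=O(d\log n)$,*
$$Q_{\rm RCN}(S,\epsilon)\ge\frac{c\,(k-1)}{\log^2 n}\qquad\text{and}\qquad Q_{\rm RCN}(S^T,C\epsilon)\le C\,kd\log^2n .$$

Our second result is that a Massart adversary can hide all the correlations between examples that TSQs would otherwise exploit. Its lower bound is for TSQs, while its upper bound uses only label queries.

**Theorem 1.5.** *For every class $\mathcal H$, pool $S$ and accuracy $\epsilon$, let $k=\mathrm{ddim}(S,\epsilon)$. For some $T=O(d\log n)$,*
$$Q_{\rm Mas}(S,\epsilon)\ge\frac{c\,(k-1)}{\log^6 n}\qquad\text{and}\qquad L_{\rm Mas}(S^T,C\epsilon)\le C\,kd\log^2n .$$

We do not claim the upper bounds on $S$ itself. Extra unlabeled data also appears in the splitting-index characterization of label queries [6]. The factor $d$ in the query bound of Theorem 1.4 is necessary: many copies of $d$ shattered points have spectral dimension $1$, yet need $\Omega(d)$ queries by counting.

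In the distribution-free setting, the examples need not be repeated.

**Corollary 1.6.** *Let $k$ be the maximum of $\mathrm{sdim}(S,\epsilon)$ over pools of size $n$. Under RCN, some pool of size $n$ requires $\tilde\Omega(k-1)$ TSQs. If $\epsilon n\ge Cd\log N$ and $N\ge Cnd\log N$, then every pool of size $N$ can be learned to accuracy $C\epsilon$ with $\tilde O(kd)$ TSQs. The same holds under Massart noise with $\mathrm{ddim}$, and with label queries in the upper bound.*

The dimensions are often easy to estimate.

**Corollary 1.7.** *Let $\epsilon\le1/8$ and $n\ge8/\epsilon$.*

1. *For affine subspaces of $\mathbb F_2^s$, every pool of distinct points has $Q_{\rm RCN}=\tilde\Omega(1/\epsilon)$.*
2. *Let $s$ be large and $n\le s^{(\log_2s)/10}$. For CNF formulas with $s\log_2(1/\epsilon)$ clauses, a uniformly random pool in $\{0,1\}^s$ has $Q_{\rm RCN}=\tilde\Omega(1/\epsilon)$ with probability $0.99$. The same holds for intersections of that many halfspaces.*
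3. *For halfplanes, every pool of distinct points on a circle has $Q_{\rm Mas}=\tilde\Omega(1/\epsilon)$.*
4. *Suppose a deterministic algorithm learns noiseless targets on $S$ to accuracy $\epsilon$ with $r$ statistical queries of tolerance $\alpha$. If $n\ge8r/\alpha^2$, then $\mathrm{sdim}(S,\epsilon)=1$.*

Thus, on pools of polynomial size, the exponential savings for halfspaces do not extend to their intersections, even under RCN. For halfspaces themselves, the Massart benchmark $\eta+\epsilon$ of [12] cannot be replaced by excess error $\epsilon$ without losing those savings. Characterizing the Massart query complexity for the benchmark $\eta+\epsilon$ remains open.

### 1.2 Related Works

**Characterizations of Query Complexity** Label queries are characterized in [6, 9, 10, 11], and the diagonal dimension is a close relative of those parameters. Balcan and Hanneke [2] compare class-conditional queries with label queries under noise. Theorem 1.5 is an analogue for TSQs. Statistical query complexity is characterized by correlations between hypotheses [5, 7]. Those lower bounds let the oracle perturb every answer, so they do not apply to TSQs, whose answers are exact.

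**Lower Bounds for Linear Queries** Adaptive linear measurements have been studied with fresh Gaussian noise in each answer [1]. Gribelyuk et al. [8] transfer Gaussian lower bounds to nonadaptive integer sketches, using discrete Gaussian inputs of large variance. For adaptive queries to Boolean inputs, the usual tool is communication complexity [12, 17]. Our Massart lower bound follows that approach, using the information method of [3]. Our RCN lower bound needs a different argument, because a party holding half of a large noisy pool can simply fit its half and announce the result.

**Ideas Used Here** Our algorithm uses multiplicative weights, heavy balls and a final tournament, following Price and Zhou [16]. Its minimax step is related to the resilient-core argument of [19]. Bounding the trace of a Fisher information matrix by a number of bits is familiar from distributed estimation [4]. Our reflection lemma was suggested by an inequality for discrete Gaussians [18].

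## 2 Learning Any Class under Noise

This section presents the algorithm behind both upper bounds, with proofs in Appendix A. The algorithm keeps weights on hypotheses and uses a fresh block of the pool in each round. Call a block *faithful* if any two hypotheses within distance $2\epsilon$ on the block are within $4\epsilon$ on the whole pool.

**Theorem 2.1.** *Let $S$ be a pool of $N$ examples that contains $T=\lceil C\log(2|\mathcal H_S|)\rceil$ disjoint faithful blocks $S_1,\dots,S_T$ of size $n\ge1/\epsilon$.*

*If every block has $\mathrm{sdim}(S_t,\epsilon)\le k$, then under RCN, Algorithm 1 reaches accuracy $20\epsilon/\rho$ with probability $0.9$, using $O(kT\log N)$ TSQs. If every block has $\mathrm{ddim}(S_t,\epsilon)\le k$, the same holds under Massart noise using only label queries.*

### 2.1 A Splitting Lemma

Let $\mathcal K_k=\{K:0\preceq K\preceq I,\ \operatorname{tr}K\le k\}$, and write $\|u\|_K^2=u^\top Ku$. By Ky Fan's principle, $\max_{K\in\mathcal K_k}\operatorname{tr}(K\Sigma_\mu)$ is the sum of the $k$ largest eigenvalues of $\Sigma_\mu$. Restricting to diagonal $K$ gives the sum of its $k$ largest diagonal entries.

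A large variance does not by itself give a useful query, since it may come from a few outlying hypotheses. However, Definition 1.3 also applies after outliers are removed. A minimax argument turns this into the following statement.

**Lemma 2.2.** *Suppose a block has spectral dimension at most $k$, and $\mu$ gives mass at most $1/4$ to every ball of radius $\epsilon$. Then some $K\in\mathcal K_k$ satisfies, for every $h^*$,*
$$\Pr_{h\sim\mu}\big[\|h-h^*\|_K^2\ge\tau/32\big]\ge1/16 .$$
*If the diagonal dimension is at most $k$, then $K$ can be taken diagonal.*

### 2.2 From Splitting to Learning

Each round either sets aside a heavy ball or measures the labels in $k$ random directions drawn from $K$. In expectation, either step shrinks the total weight, relative to the target's, by a constant factor. Eventually the target lies in a ball that is set aside.

---

**Algorithm 1** LEARNING BY SPLITTING

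1. Give every $h\in\mathcal H_S$ weight $1$, and start an empty list.
2. For $t=1,\dots,T$, while some weight is positive, let $\mu$ be the normalized weights. In this round, restrict all vectors to $S_t$.
   - If some ball of radius $\epsilon$ has mass above $1/4$, add one of its hypotheses to the list and set all weights in the ball to zero.
   - Otherwise, take $K$ from Lemma 2.2 and multiply each weight by $e^{-\ell(h)}$, where $\ell$ is defined as follows.
     - **RCN.** Let $P$ be the orthogonal projection onto the span of $k$ independent samples from $N(0,K)$. Use TSQs to find $\tilde y$ with $\|\tilde y-Py\|\le1/(2T\sqrt n)$. Set $\ell(h)=\|\tilde y-P(\eta\mathbf 1+\rho h)\|^2$.
     - **Massart.** Make $k$ independent draws, each giving index $i$ with probability $K_{ii}/k$ and nothing otherwise. Query the labels in the set $J$ of drawn indices. Set $\ell(h)=\frac12\ln\frac{1-\eta}{\eta}\cdot|\{i\in J:h_i\ne y_i\}|$.
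3. While two listed hypotheses are at distance above $16\epsilon/\rho$ on $S$, query $O(\log T)$ random examples on which they disagree. Discard the one with more mistakes.
4. Return any remaining listed hypothesis, or an arbitrary one if the list is empty.

---

## 3 Lower Bounds for Threshold SQ

The proofs omitted from this section are in Appendix B. We first replace TSQs by *linear queries*, which return the exact value of $\langle w,y\rangle$. The reduction is essentially Nisan's [15].

**Lemma 3.1.** *An algorithm making $Q\le n$ TSQs can be simulated by $O(Q\log n)$ linear queries with integer coefficients of size $n^{O(1)}$. The simulation errs with probability at most $0.01$ on each input.*

### 3.1 Random Classification Noise

The main technical result is the following inequality. Write $\mathrm{Ber}(p)$ for the product distribution on $\{0,1\}^n$ with mean $p$. Write $\mathcal A(p)$ for the law of an algorithm's coins and transcript when $y\sim\mathrm{Ber}(p)$.

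**Theorem 3.2.** *Let $\mathcal A$ make $m$ adaptive linear queries with integer coefficients in $[-\Lambda,\Lambda]$, and let $B=2m\ln(2n\Lambda+1)$. For every $q\in[\eta,1-\eta]^n$, there are $K\in\mathcal K_B$ and $\iota\in[0,1]^n$ with $\sum_i\iota_i\le B$ such that, for all $p\in[0,1]^n$,*
$$\mathrm{TV}\big(\mathcal A(p),\mathcal A(q)\big)\le C\Big(\|p-q\|_K^2+\sum_i\iota_i|p_i-q_i|\Big)^{1/4}.$$

The matrix $K$ is a rescaled Fisher information matrix at $q$. In general, Fisher information controls only infinitesimal changes of a distribution. Here it also controls changes for which $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$ are nearly singular.

The difficulty is that exact answers destroy the independence of the noise, and later queries can exploit this. We therefore analyze the whole transcript at once. Split the examples into two random halves, and record how much the first half contributes to each answer. This record has entropy at most $B$, so it reveals little about most labels. We deduce that its law hardly changes when the effect of a suitable perturbation $\Delta$ is moved from one half to the other.

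Cauchy–Schwarz then shows that the geometric mean of a typical transcript's probabilities under $+\Delta$ and $-\Delta$ is nearly as large as its original probability. Each family of probabilities sums to at most one, so neither perturbation can change the law much.

**Proof of the lower bound in Theorem 1.4.** Assume $k\ge2$. Since $k\le n$, we may assume that the learner makes $Q\le n$ queries. Apply Lemma 3.1, which gives $B=O(Q\log^2n)$, and suppose $B\le k-1$.

Take a spread prior $\mu$ whose top $k-1$ eigenvalues sum to less than $\tau$, and let $\bar h$ be its mean. Put $q=\eta\mathbf 1+\rho\bar h$. Under target $h$, the labels have mean $p_h=\eta\mathbf 1+\rho h$. Both $K$ and $\mathrm{diag}(\iota)$ lie in $\mathcal K_{k-1}$, and $\mathbf E|h_i-\bar h_i|=2(\Sigma_\mu)_{ii}$. By Jensen's inequality,
$$\mathbf E_{h\sim\mu}\,\mathrm{TV}\big(\mathcal A(p_h),\mathcal A(q)\big)\le C(3\tau)^{1/4}.$$
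We fix $\tau$ so that this is at most $0.05$.

The output under $q$ does not depend on $h$, so it is $\epsilon$-close to $h\sim\mu$ with probability at most $1/2$. The learner therefore succeeds with probability at most $0.56$, a contradiction. Hence $B>k-1$. ∎

### 3.2 Massart Noise

If the diagonal dimension is large, some spread prior rarely departs from its majority label at any given example. The adversary draws many hypotheses from this prior, and their deviations from the majority overlap little. One becomes the target. The others become decoys, each raising the noise rate on its own deviation by a random amount. Finding the target then resembles set disjointness among $O(\log n)$ parties. Appendix B.3 turns this into the lower bound of Theorem 1.5.

## References

[1] E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

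[2] M.-F. Balcan and S. Hanneke. Robust interactive learning. *COLT*, 2012.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[4] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[5] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[6] S. Dasgupta. Coarse sample complexity bounds for active learning. *NIPS*, 2005.

[7] V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

[8] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Lifting linear sketches. arXiv:2503.19629, 2025.

[9] S. Hanneke. Teaching dimension and the complexity of active learning. *COLT*, 2007.

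[10] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[11] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[12] V. Kontonis, M. Ma, and C. Tzamos. Active classification with few queries under misspecification. *NeurIPS*, 2024.

[13] V. Kontonis, M. Ma, and C. Tzamos. Active learning with simple questions. *COLT*, 2024.

[14] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *J. Franklin Inst.*, 1961.

[15] N. Nisan. The communication complexity of threshold gates. *Combinatorics, Paul Erdős is Eighty*, 1993.

[16] E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.

[17] C. Rashtchian, D. P. Woodruff, P. Ye, and H. Zhu. Average-case communication complexity of statistical problems. *COLT*, 2021.

[18] O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.*, 2017.

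[19] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

# Supplementary Material

## A Omitted Proofs in Section 2

### A.1 Proof of Lemma 2.2

Let $\mathcal W$ be the set of symmetric functions $W(h,h')\in[0,1]$ with $\mathbf E_{\mu\otimes\mu}W\ge7/8$. Fix $W\in\mathcal W$, and let $G=\{h:\mathbf E_{g\sim\mu}W(h,g)\ge3/4\}$. Markov's inequality gives $\mu(G)\ge1/2$. Thus $\mu'=\mu(\cdot\mid G)$ satisfies $\mu'\le2\mu$ and is $\epsilon$-spread. So some $K\in\mathcal K_k$ has
$$\mathbf E_{\mu'\otimes\mu'}\|h-h'\|_K^2=2\operatorname{tr}(K\Sigma_{\mu'})\ge2\tau.$$
For $h,h'\in G$, we have $\mathbf E_{g\sim\mu}\min\{W(h,g),W(h',g)\}\ge1/2$. The triangle inequality through $g$ gives
$$\tfrac12\|h-h'\|_K^2\le2\,\mathbf E_{g\sim\mu}\big[W(h,g)\|h-g\|_K^2+W(h',g)\|h'-g\|_K^2\big].$$
Averaging over $\mu'\otimes\mu'$ yields $\mathbf E_{\mu\otimes\mu}\big[W(h,h')\|h-h'\|_K^2\big]\ge\tau/8$.

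This expression is bilinear in $(K,W)$, and both range over compact convex sets. By the minimax theorem, a single $K$ achieves the bound for all $W\in\mathcal W$. The indicator of $\|h-h'\|_K^2<\tau/8$ violates the bound, so it is not in $\mathcal W$. Hence $\|h-h'\|_K^2\ge\tau/8$ with probability above $1/8$.

In each such pair, one member is at squared $K$-distance at least $\tau/32$ from $h^*$. A union bound proves the claim. The same proof works with diagonal matrices throughout. ∎

### A.2 Proof of Theorem 2.1

**One round.** Condition on the history before a round that makes queries. The noise in the current block is independent of this history. Fix $h$, and let $u=h-h^*$ on the block. In the Massart case, let $P$ be the coordinate projection onto $J$. We claim that
$$\mathbf E\big[e^{\ell(h^*)-\ell(h)}\mid P\big]\le e^{1/T}\exp(-\rho^2\|Pu\|^2/2).\tag{1}$$

Under RCN, the vector $z=y-\eta\mathbf 1-\rho h^*$ has independent centered coordinates, each in an interval of length one. The precision of $\tilde y$ gives
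$$\ell(h^*)-\ell(h)\le-\rho^2\|Pu\|^2+2\rho\langle Pu,z\rangle+1/T,$$
and Hoeffding's lemma gives (1). Under Massart noise, each $i\in J$ with $u_i\ne0$ contributes an independent factor with mean at most $2\sqrt{\eta(1-\eta)}\le e^{-\rho^2/2}$. This again gives (1).

Next, suppose $a:=\|u\|_K^2\ge\tau/32$. We show that $\|Pu\|^2\ge c$ with probability at least $c$. In the Massart case, $J$ meets the support of $u$ with probability at least $1-e^{-a}$.

In the RCN case, let $G$ have the $k$ Gaussian vectors as columns. Since $GG^\top u$ lies in the range of $P$,
$$\|Pu\|^2\ge\|G^\top u\|^4/\|GG^\top u\|^2 .$$
The variable $\|G^\top u\|^2/a$ is $\chi^2_k$, so by Paley–Zygmund it is at least $k/2$ with probability at least $1/12$. Also,
$$\mathbf E\|GG^\top u\|^2=k(k+1)\,u^\top K^2u+ka\operatorname{tr}K\le3k^2a.$$
By Markov's inequality, $\|Pu\|^2\ge a/288$ with probability at least $1/24$.

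**All rounds.** Let $\Phi$ be the total weight divided by the weight of $h^*$, and set $\Phi=0$ once $h^*$ has been removed. A round that removes a ball multiplies $\Phi$ by at most $3/4$. By Lemma 2.2 and the estimates above, any other round multiplies it by at most $e^{1/T}(1-c)$ in expectation. At the end,
$$\mathbf E\,\Phi\le e\,|\mathcal H_S|(1-c)^T\le0.01.$$
While $h^*$ remains, $\Phi\ge1$. So $h^*$ is removed with probability at least $0.99$. By faithfulness, the list then contains some $g$ within $4\epsilon$ of $h^*$.

**The tournament.** Consider any $g,h\in\mathcal H_S$ with $\mathrm{dist}(g,h^*)\le4\epsilon$ and $\mathrm{dist}(g,h)>16\epsilon/\rho$. They disagree on at least $\epsilon N\ge T$ examples. In expectation, $g$ agrees with $y$ on at least a $(1-\eta)(1-\rho/4)\ge1/2+\rho/4$ fraction of these.

By Hoeffding's inequality and a union bound, with probability $0.99$ the actual fraction is at least $1/2+\rho/8$ for all such pairs. The listed $g$ then survives all of the at most $T$ comparisons with probability $0.99$. The output is within $16\epsilon/\rho$ of $g$, hence within $20\epsilon/\rho$ of $h^*$.

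**Query count.** Binary search finds each coordinate of $Py$, in an orthonormal basis of the range of $P$, to precision $1/(2Tn)$ with $O(\log N)$ TSQs. Each round therefore costs $O(k\log N)$ queries. The tournament costs $O(T\log T)$. ∎

Each copy of $S$ is a faithful block of $S^T$, and $|\mathcal H_{S^T}|=|\mathcal H_S|\le\min\{2^n,(n+1)^d\}$. This proves the upper bounds in Theorems 1.4 and 1.5.

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

Every threshold function on $\{0,1\}^n$ has a representation with integer weights and threshold of magnitude $2^{O(n\log n)}$ [14]. For such a representation, put
$$V_j=\sum_i\lfloor w_i/2^j\rfloor y_i-\lfloor t/2^j\rfloor.$$
We need the sign of $V_0$. We have $|V_j-V_0/2^j|\le n$ and $|V_j-2V_{j+1}|\le n$.

Suppose we can test whether $|V_j|\le3n+2$, and obtain $V_j$ if so. Call $j$ *small* if $|V_j|\le n+1$. A known index of order $n\log n$ is always small. If $0$ is small, we obtain $V_0$. Otherwise, binary search with $O(\log n)$ tests finds $j$ such that $j+1$ is small and $j$ is not. Then $n+1<|V_j|\le3n+2$. So we obtain $V_j$, and it has the sign of $V_0$.

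To implement a test, reduce the coefficients modulo a random prime among the first $n^C$ primes. One linear query gives $V_j$ modulo that prime, which we compare with each integer $r$ with $|r|\le3n+2$. An error requires the prime to divide one of the nonzero numbers $V_j-r$. These have $O(n^2\log n)$ prime factors in total. For large $C$, a union bound over all tests finishes the proof. ∎

### B.2 Proof of Theorem 3.2

It suffices to treat deterministic algorithms. For a randomized one, average $K$ and $\iota$ over the coins and apply Jensen's inequality.

**Setup.** A transcript $v$ consists of a query matrix $A_v\in\mathbb Z^{m\times n}$ and answers $b_v\in\mathbb Z^m$. We consider only transcripts produced by Boolean inputs. Let
$$L_v=\{z\in\mathbb Z^n:A_vz=b_v\}.$$
A Boolean input produces $v$ exactly when it lies in $L_v$. The sets $L_v$ are disjoint in all of $\mathbb Z^n$, because two transcripts first differ in the answer to a common query.

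Let $\xi\sim\mathrm{Ber}(q)$, with transcript $V$. Let $R\in\{0,1\}^n$ be uniform and independent of $\xi$. Define
$$Z=A_V(\xi\circ R),\qquad M=(V,Z),$$
where $\circ$ is the coordinatewise product. Then $M$ has entropy at most $B$, in nats. Let $F_R$ be its mass function given $R$. For $\Delta\in\mathbb Z^n$, define the shift
$$(U^\Delta f)(v,a)=f(v,a-A_v\Delta),\qquad U_i=U^{e_i}.$$
Shifts commute. They preserve the $\ell_1$ distance and the Hellinger distance $\mathrm{hel}(f,g)=\|\sqrt f-\sqrt g\|_2$. Recall that $\|f-g\|_1\le2\,\mathrm{hel}(f,g)$ for probability mass functions.

Put $\kappa_i=q_i(1-q_i)\ge\eta/2$ and $\chi_i=2R_i-1$. Define
$$\sigma_i=\mathbf E[\xi_i-q_i\mid M,R],\qquad\gamma_i=\frac{\eta\chi_i\sigma_i}{2\kappa_i},\qquad K=\mathbf E\,\gamma\gamma^\top,\qquad\iota_i=I(\xi_i;M,R,\xi_{<i})\le1.$$
Write $\iota(D)=\sum_{i\in D}\iota_i$. Independence, the chain rule and Pinsker's inequality give
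$$\sum_i\iota_i\le B,\qquad I(\xi_D;M,R)\le\iota(D),\qquad K_{ii}\le\mathbf E\sigma_i^2\le\iota_i.\tag{2}$$
For every $w$, Jensen's inequality gives
$$w^\top Kw\le\mathbf E\Big(\sum_iw_i\frac{\eta\chi_i}{2\kappa_i}(\xi_i-q_i)\Big)^2\le\|w\|^2.$$
Hence $K\in\mathcal K_B$.

**One coordinate.** Fix $i$ and $R_{-i}$. Let $F^0,F^1$ denote $F_R$ with $R_i=0,1$. Let $G_b$ be the law of $M$ given $R_i=0$ and $\xi_i=b$. When $R_i=1$, the corresponding laws are $G_0$ and $U_iG_1$. Thus
$$F^0=(1-q_i)G_0+q_iG_1,\qquad F^1=(1-q_i)G_0+q_iU_iG_1 .$$
Write $\sigma_i^r$ for $\sigma_i$ as a function of $M$ when $R_i=r$. Bayes' rule gives
$$\sigma_i^0F^0=\kappa_i(G_1-G_0),\qquad\sigma_i^1F^1=\kappa_i(U_iG_1-G_0).\tag{3}$$

**Lemma B.1.** $\ \mathbf E\,\mathrm{hel}(F_R,U_iF_R)^2+\mathbf E\,\mathrm{hel}(F_R,F_{R\oplus e_i})^2\le C\iota_i$.

*Proof.* Let $\nu^2=\mathbf E[\sigma_i^2\mid R_{-i}]$. By (3), $G_1-F^0=\sigma_i^0F^0/q_i$ and $G_0-F^0=-\sigma_i^0F^0/(1-q_i)$. The same identities hold with $U_iG_1,F^1,\sigma_i^1$ in place of $G_1,F^0,\sigma_i^0$. Since $\mathrm{hel}(f,g)^2\le\sum(f-g)^2/g$, consecutive members of the sequence
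$$G_1,\quad F^0,\quad G_0,\quad F^1,\quad U_iG_1$$
are within Hellinger distance $\sqrt2\,\nu/\eta$. Hence $\mathrm{hel}(F^0,F^1)\le C\nu$, and for $r=0,1$,
$$\mathrm{hel}(F^r,U_iF^r)\le\mathrm{hel}(F^r,U_iG_1)+\mathrm{hel}(G_1,F^r)\le C\nu.$$
Square, average over $R_{-i}$, and use (2). ∎

**Many coordinates.** Fix $D\subseteq[n]$. In the next two lemmas, a *random shift* is an integer vector supported on $D$ whose coordinates are independent of each other and of $R$.

**Lemma B.2 (Centered shifts).** *If a random shift $\zeta$ has mean zero and coordinate variances at most $4$, then $\mathbf E\|U^\zeta F_R-F_R\|_1\le C\sqrt{\iota(D)}$.*

*Proof.* Apply Plancherel's theorem on $\mathbb Z^m$ to each function $\sqrt{F_R(v,\cdot)}$, and map a frequency $\omega$ to $\theta=A_v^\top\omega\bmod2\pi$. Summing over $v$ and averaging over $R$ gives a probability distribution on $\theta\in[-\pi,\pi]^n$ such that
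$$\mathbf E_R\,\mathrm{hel}(F_R,U^\Delta F_R)^2=\mathbf E_\theta|1-e^{\mathrm i\langle\theta,\Delta\rangle}|^2\qquad\text{for all }\Delta\in\mathbb Z^n.$$
For each $\theta$,
$$\mathbf E_\zeta|1-e^{\mathrm i\langle\theta,\zeta\rangle}|^2\le\mathbf E_\zeta\langle\theta,\zeta\rangle^2\le4\sum_{i\in D}\theta_i^2\le\pi^2\sum_{i\in D}|1-e^{\mathrm i\theta_i}|^2 .$$
By Lemma B.1, the last sum has expectation at most $C\iota(D)$. ∎

**Lemma B.3 (General shifts).** *If a random shift $\Delta$ has entries in $\{-1,0,1\}$ and mean $w$, then*
$$\mathbf E\|U^\Delta F_R-F_R\|_1\le C\big(\|w\|_K+\sqrt{\iota(D)}\big).$$

*Proof.* For $t\in[0,1]$, let $\zeta^t$ be a fresh random shift with coordinates $\mathrm{Poisson}(2+tw_i)-2$ on $D$. Let $\mathcal U_t=\mathbf E\,U^{\zeta^t}$. Lemma B.2 applies to $\zeta^0$ and to $\Delta-\zeta^1$. By convexity of the norm,
$$\mathbf E\|U^\Delta F_R-F_R\|_1\le\mathbf E\|(\mathcal U_1-\mathcal U_0)F_R\|_1+C\sqrt{\iota(D)}.$$

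Let $R'$ be $R$ with its coordinates in $D$ resampled, and let $\bar F_R=\mathbf E[F_{R'}\mid R]$. Apply the Poincaré inequality on the cube to $R\mapsto\sqrt{F_R}$. With Lemma B.1, this gives $\mathbf E\,\mathrm{hel}(F_R,F_{R'})^2\le C\iota(D)$. So $\mathbf E\|F_R-\bar F_R\|_1\le C\sqrt{\iota(D)}$, and it remains to bound $\mathbf E\|(\mathcal U_1-\mathcal U_0)\bar F_R\|_1$.

Let $g(R,v,a)$ be the sign of $(\mathcal U_1-\mathcal U_0)\bar F_R$ at $(v,a)$. It does not depend on $R_D$. Define
$$g_t(R,v,a)=\mathbf E_{\zeta^t}\,g(R,v,a+A_v\zeta^t),\qquad\Psi(t)=\mathbf E\,g_t(R,V,Z).$$
The quantity to be bounded is $\Psi(1)-\Psi(0)$.

Let $\partial_ig_t(R,v,a)=g_t(R,v,a+A_ve_i)-g_t(R,v,a)$. For $X\sim\mathrm{Poisson}(\lambda)$ and bounded $\phi$,
$$\tfrac{d}{d\lambda}\mathbf E\phi(X)=\mathbf E[\phi(X+1)-\phi(X)]=\mathbf E[\phi(X)(X-\lambda)/\lambda].$$
All our rates are at least $1$. The first identity, and the second combined with Bessel's inequality, therefore give
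$$\Psi'(t)=\sum_{i\in D}w_i\,\mathbf E\,\partial_ig_t,\qquad\sum_{i\in D}(\partial_ig_t)^2\le1\ \text{ pointwise}.\tag{4}$$

We now integrate by parts. Fix $i\in D$ and $R_{-i}$. Since $g_t$ does not depend on $R_i$, (3) gives
$$\frac4\eta\,\mathbf E[\gamma_ig_t\mid R_{-i}]=\langle U_iG_1-G_1,\,g_t\rangle=\langle G_1,\partial_ig_t\rangle .$$
On the other hand, $\mathbf E[\partial_ig_t\mid R_{-i}]=\langle\frac12(F^0+F^1),\partial_ig_t\rangle$. The two measures differ by
$$\tfrac12(F^0+F^1)-G_1=\tfrac{q_i}2(U_iG_1-G_0)-\big(1-\tfrac{q_i}2\big)(G_1-G_0).$$
By (3), this is at most $(|\sigma_i^0|F^0+|\sigma_i^1|F^1)/\kappa_i$ in absolute value, pointwise. Averaging over $R_{-i}$ gives
$$\Big|\mathbf E\,\partial_ig_t-\frac4\eta\,\mathbf E[\gamma_ig_t]\Big|\le\frac4\eta\,\mathbf E|\sigma_i\,\partial_ig_t|.$$
Multiply by $w_i$ and sum. Using $|w_i|\le1$, $|g_t|\le1$, (4) and (2), we obtain
$$|\Psi'(t)|\le\frac4\eta\Big(\mathbf E|\langle w,\gamma\rangle|+\mathbf E\big(\textstyle\sum_{i\in D}\sigma_i^2\big)^{1/2}\Big)\le\dfrac4\eta\big(\|w\|_K+\sqrt{\iota(D)}\big).$$
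Integrating over $t$ finishes the proof. ∎

**From the record to the input.** So far we have shifted only $Z$, leaving the transcript unchanged. The next lemma converts this into a shift of the input itself.

**Lemma B.4 (Reflection).** *Let $X\in\{0,1\}^n$ have independent coordinates, some of which may be constant. Fix $R$ and $\Delta\in\mathbb Z^n$. Let $f$ be the law of $M$ on input $X$, and put $\delta=\frac12\|U^\Delta f-f\|_1$. Then*
$$\sum_v\big|\Pr[X+\Delta\in L_v]-\Pr[X\in L_v]\big|\le3\sqrt\delta .$$

*Proof.* Write $p_v=\Pr[X\in L_v]$ and $p_v^\pm=\Pr[X\pm\Delta\in L_v]$. Fix $v$, and put $e=A_v\Delta$. Let $f_1,f_2$ be the laws of the independent vectors $A_v(X\circ R)$ and $A_v(X\circ(\mathbf 1-R))$. Then $f(v,a)=f_1(a)f_2(b_v-a)$, and
$$p_v^+=\sum_af_1(a-e)f_2(b_v-a),\qquad p_v^-=\sum_af_1(a)f_2(b_v-a+e).$$
The product of the two summands is $f(v,a)f(v,a-e)$. By Cauchy–Schwarz,
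$$\sqrt{p_v^+p_v^-}\ \ge\ o_v:=\sum_a\min\{f(v,a),f(v,a-e)\}.$$
Here $o_v\le p_v$ and $\sum_vo_v=1-\delta$. Since the sets $L_v$ are disjoint, $\sum_vp_v^\pm\le1$. Therefore
$$\sum_{v:\,p_v^+>0}\frac{(p_v^+-o_v)^2}{p_v^+}\le\sum_v(p_v^++p_v^--2o_v)\le2\delta.$$
Also $o_v=0$ whenever $p_v^+=0$. Cauchy–Schwarz now gives $\sum_v|p_v^+-o_v|\le\sqrt{2\delta}$. Finally, $\sum_v|p_v-o_v|=\delta\le\sqrt\delta$. ∎

**Overwriting a set of labels.** Fix $z\in\{0,1\}^D$, and let $\xi'$ be $\xi$ with $\xi_D$ replaced by $z$. The random shift $\Delta=z-\xi_D$ has mean $w=z-q_D$, where both vectors are extended by zero outside $D$.

Let $F_{R,\xi_D}$ be the law of $M$ given $R$ and $\xi_D$. By (2) and Pinsker's inequality, $\mathbf E\|F_{R,\xi_D}-F_R\|_1\le\sqrt{2\iota(D)}$. Together with Lemma B.3, this gives
$$\mathbf E\|U^\Delta F_{R,\xi_D}-F_{R,\xi_D}\|_1\le C\big(\|w\|_K+\sqrt{\iota(D)}\big).$$
Apply Lemma B.4 conditionally on $(R,\xi_D)$. Under this conditioning, $\xi+\Delta$ has the law of $\xi'$. Averaging shows that the transcripts of $\xi'$ and $\xi$ are within total variation distance
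$$C\big(\|w\|_K^2+\iota(D)\big)^{1/4}.\tag{5}$$

**Conclusion.** Given $p$, put $u=p-q$ and $z_i=\mathbf 1(u_i>0)$. Include each $i$ in $D$ independently with probability $\beta_i=u_i/(z_i-q_i)$. This number lies in $[0,1]$ and is at most $|u_i|/\eta$.

Then $\xi'\sim\mathrm{Ber}(p)$. The coordinates of $w$ are independent, with means $u_i$ and variances at most $\beta_i$. By (2),
$$\mathbf E_D\big[\|w\|_K^2+\iota(D)\big]\le\|u\|_K^2+\frac2\eta\sum_i\iota_i|u_i|.$$
Averaging (5) over $D$ and applying Jensen's inequality proves the theorem. ∎

### B.3 Proof of the Lower Bound in Theorem 1.5

Put $k'=k-1$, and assume $k'\ge1$. Apply Lemma 3.1, so that $B=O(Q\log^2n)$. We show that the learner succeeds with probability below $0.6$ if $B\le ck'/\log^4n$.

**The prior.** Take a spread prior whose $k'$ largest coordinate variances sum to less than $\tau$. Complementing a coordinate maps TSQs to TSQs, so we may assume that the majority labeling is zero. Then $\Pr[h_i=1]\le2\operatorname{Var}(h_i)$.

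Condition on $h$ vanishing on those $k'$ coordinates, an event of probability at least $0.98$. The resulting prior $\mu'$ satisfies $\Pr[h_i=1]\le1/k'$ for every $i$. It gives mass at most $0.52$ to every ball of radius $\epsilon$.

**Two experiments.** Let $L=\lceil C\log n\rceil$ and $\beta=\eta/(2L)$. Independently draw:

- hypotheses $h^1,\dots,h^{k'}$ from $\mu'$, and a uniform index $J\in[k']$;
- an $L\times k'$ matrix $\omega$ of independent $\mathrm{Ber}(\beta)$ bits;
- a uniform owner $r(i)\in[L]$ for each example $i$.

In the *null* experiment, set $y_i=\max_j\omega_{r(i),j}h^j_i$. In the *planted* experiment, first replace column $J$ of $\omega$ by ones.

Condition the planted experiment on everything except the owners. The labels are then independent, and $y_i=1$ wherever $h_i^J=1$. Elsewhere, $\Pr[y_i=1]$ is the fraction of rows $r$ with $\omega_{rj}h_i^j=1$ for some $j\ne J$.

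Except with probability $n/L!\le0.01$, each example is positive under at most $L$ of the $h^j$. In that case, each row is counted independently with probability at most $L\beta=\eta/2$. By a Chernoff bound, with probability $0.99$ all the fractions are at most $\eta$. So with probability at least $0.98$, we have a Massart instance with target $h^J$.

A learner with success probability $0.6$ therefore gives, after simulation, an output $\epsilon$-close to $h^J$ with probability at least $0.57$.

**The experiments are close.** Fix the coins. Let $\Pi$ list, for each linear query, the $L$ partial sums over the examples of each owner. Its entropy is at most $LB$.

Condition also on the hypotheses and the owners. Each value of $\Pi$ imposes a separate condition on each row of $\omega$, so the rows remain independent given $\Pi$. For $J=j$, the likelihood ratio of planted to null is therefore $\prod_r\alpha_{rj}$, where $\alpha_{rj}=\Pr[\omega_{rj}=1\mid\Pi]/\beta$. All probabilities here refer to the null experiment.

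Pinsker's inequality and independence give $\sum_{r,j}\mathbf E(1-\alpha_{rj})^2\le LB/(2\beta^2)$. The total variation distance, averaged over $J$, is thus
$$\frac1{k'}\sum_j\mathbf E\Big(1-\prod_r\alpha_{rj}\Big)_+\le\frac1{k'}\sum_{r,j}\mathbf E|1-\alpha_{rj}|\le\frac L\beta\sqrt{\frac B{2k'}}\le0.01.$$

**The null experiment fails.** Now condition only on the coins. The $h^j$ are independent, so $\sum_jI(h^j;\Pi)\le LB$. By Pinsker's inequality, the null output is $\epsilon$-close to $h^J$ with probability at most $0.52+\sqrt{LB/(2k')}\le0.53$. The planted success probability is then at most $0.54$, a contradiction. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1.6

The lower bounds follow from Theorems 1.4 and 1.5. For the upper bounds, choose $T=O(d\log N)$ disjoint random blocks of size $n$. By the Chernoff bound for sampling without replacement, two hypotheses at distance above $4\epsilon$ are within $2\epsilon$ on a given block with probability at most $e^{-\epsilon n/2}$.

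Since $T(N+1)^{2d}e^{-\epsilon n/2}<1$, some choice makes every block faithful. The learner can find it without queries and apply Theorem 2.1. ∎

### C.2 Proof of Corollary 1.7

For parts 1 and 2, choose $r$ with $\beta=2^{-r}\in[2\epsilon,4\epsilon)$. It suffices to find a prior with $\mathbf Eh_i=\beta$ for all $i$ and $\Sigma_\mu\preceq2\beta I$. Indeed, for each fixed $g$, $\mathrm{dist}(h,g)$ then has mean at least $\beta$ and variance at most $2\beta/n$. By Chebyshev's inequality, it is at most $\epsilon$ with probability at most $8/(\beta n)\le1/2$. So the prior is spread, and $\mathrm{sdim}\ge\tau/(8\epsilon)$.

**Part 1.** Take the solution set of $r$ uniformly random affine equations. Its labels on distinct points are pairwise independent, so $\Sigma_\mu=\beta(1-\beta)I$. Here the empty set counts as an affine subspace.

**Part 2.** Let $t=\lfloor\log_2s\rfloor$. Take $r$ independent parity equations, each with a uniformly random set of $t$ variables and a uniform right-hand side. Their conjunction is a CNF with at most $rs$ clauses, and each clause is a halfspace.

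The covariance between points $x$ and $x'$ is $\beta^2((1+\varphi)^r-1)$, where $\varphi$ is the average of the degree-$t$ characters at $x\oplus x'$. For independent uniform points, $\mathbf E\varphi^2=1/\binom st$. So, except with probability $n^4r^2/\binom st\le0.01$, all pairs in the pool have $|\varphi|\le1/(nr)$. Each row of $\Sigma_\mu$ then has absolute sum at most $\beta+2\beta^2\le2\beta$.

**Part 3.** Split the pool into $\lfloor1/(2\epsilon)\rfloor$ arcs, each with more than $\epsilon n$ points. Each arc is cut off by a halfplane. The uniform prior on these halfplanes is spread and has coordinate variances $O(\epsilon)$. Hence $\mathrm{ddim}=\Omega(1/\epsilon)$.

In these three cases a spread prior exists, so at least one query is needed. This absorbs the additive $-1$ in the lower bounds.

**Part 4.** Take a spread prior with top eigenvalue $\lambda$. The value of a $[-1,1]$-valued statistical query is affine in $h$, with variance at most $4\lambda/n$. Answer every query by its prior mean. By Chebyshev's inequality, the answers are valid for all but a $4r\lambda/(n\alpha^2)$ fraction of targets. The output is $\epsilon$-close to every target for which they are valid, so this fraction is at least $1/2$. Thus $\lambda\ge n\alpha^2/(8r)\ge1$. ∎

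### C.3 On the Error Benchmark

Let $\mathrm{err}(g)=\mathrm{dist}(g,y)$, as in [12]. Accuracy $\epsilon$ implies $\mathrm{err}(g)\le\mathrm{err}(h^*)+\epsilon$. Conversely, every fixed $g$ has expected excess error at least $\rho\,\mathrm{dist}(g,h^*)$.

Suppose $n\ge C/\epsilon^3$. With its coins fixed, a learner making $Q\le1/\epsilon$ TSQs has at most $2^Q$ possible outputs. By Hoeffding's inequality, with probability $0.99$ their errors and that of $h^*$ are all within $\rho\epsilon/4$ of their means. Excess error $\rho\epsilon/2$ then implies accuracy $\epsilon$, and so does error $\eta+\rho\epsilon/2$ under RCN.

Our lower bounds are at most $1/\epsilon$ and hold for success probability $0.6$. They therefore also apply to these benchmarks when $n\ge C/\epsilon^3$.
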